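\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\g{{\mathrm g}}
\def\sd{{\mathrm{sd}}}
\def\E{{\mathbb E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Power-Unconstrained Secrecy Capacity with a Weak Helping Interferer: The High-Power Constant for Almost Every Symmetric Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that is overheard cannot raise its secrecy rate indefinitely by raising its own power. This paper asks how much more it can obtain from a helping interferer of limited power $P_2$. The model is the symmetric Gaussian wiretap channel with a helping interferer and cross gain $0<a<1$. For all powers, the secrecy capacity is shown to be at most $\frac14\log(1+P_2)+\kappa(a)$, where $\kappa(a)=\frac12\log\frac1a$ if $a\ge\frac12$ and $\kappa(a)=\frac14\log\frac{1}{4a^3(1-a)}$ if $a<\frac12$. For almost every $a$, this bound is achieved up to a gap that vanishes when $P_2$ and the ratio of transmitter power to $P_2$ both tend to infinity. Hence, for almost every $a\in[\frac12,1)$, the interferer asymptotically adds exactly half the capacity of its link to the eavesdropper. The converse uses two virtual receivers and the concavity of entropy power. The coding scheme uses three lattice layers built from the continued fraction of $a$.
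\end{abstract}

\section{Introduction}

Because the wireless medium is shared, extra transmit power reaches the eavesdropper as well as the intended receiver. If the eavesdropper's power gain is $a<1$ times that of the receiver, the secrecy capacity of the Gaussian wiretap channel \cite{Wyner,CK,LH} saturates at $\frac12\log\frac1a$. Tang, Liu, Spasojevi\'c and Poor \cite{TLSP} called this limit the \emph{power-unconstrained secrecy rate}. For a symmetric channel, they showed that Gaussian noise from an independent interferer doubles it as the interferer's power grows.

Their result concerns one scheme. We ask for the corresponding capacity: if the transmitter's power is free, how much secrecy can an interferer of power $P_2$ provide?

The journal version \cite{TLSP2} gives a Sato-type bound and a Z-channel bound. With unlimited transmitter power, both grow like $\frac12\log P_2$. He and Yener \cite{HY} showed that structured codes give unbounded secrecy rates. Xie and Ulukus \cite{XU} proved that, with both powers equal to $P$, the secrecy capacity is $\frac14\log P+o(\log P)$ for almost all gains. Fritschek and Wunder \cite{FW} obtained constant-gap approximations through a deterministic model, and Chen and Geng \cite{CG} found the secure generalized degrees of freedom of the symmetric channel. The quarter-log converses in \cite{XU,CG} grow with the total received power, so they are void when the transmitter is unconstrained. None of these works determines the constant term.

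In this paper we determine both the growth rate and the constant term of the power-unconstrained secrecy capacity, for almost every $a\in(0,1)$. The constant changes form at $a=\frac12$. Below that gain, the interferer in our scheme sends a fixed amount of Gaussian noise in addition to its lattice signal.

Several ideas are borrowed. The converse passes through virtual receivers, in the spirit of Gohari and Nair \cite{GN}. Lattice alignment at the eavesdropper near a rational gain is due to \cite{HY}. Successive decoding of integer combinations comes from compute-and-forward \cite{NG,OEN}, which was applied to secrecy in \cite{BS}. Gaussian dithers are taken from \cite{CDL}. A jamming signal sent by the transmitter and aligned with the helper's at the receiver appears in \cite{XU2}. Our contribution is a converse, and an arrangement of these coding tools, whose constants agree.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:ach} proves achievability. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:conc} concludes.

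\section{System Model}\label{sec:model}

Over $n$ channel uses, the intended receiver and the eavesdropper observe
\begin{align}
Y_1&=X_1+\sqrt a\,X_2+N_1,\notag\\
Y_2&=\sqrt a\,X_1+X_2+N_2, \label{eq:channel}
\end{align}
where $0<a<1$ and $N_1,N_2$ are standard Gaussian vectors in $\mathbb R^n$, independent of the inputs. The transmitter encodes a message $W$, uniform on $\lceil 2^{nR}\rceil$ values, stochastically into $X_1$. The interferer sends an arbitrary random vector $X_2$ that is independent of $(W,X_1)$. The power constraints are $\E\|X_i\|^2\le nP_i$.

The rate $R$ is achievable if the receiver's error probability and $\frac1nI(W;Y_2)$ can both be made to vanish as $n\to\infty$. The secrecy capacity $C_s(P_1,P_2)$ is the supremum of achievable rates. The \emph{power-unconstrained secrecy capacity} is
\[
C_s(\infty,P_2)=\sup_{P_1}C_s(P_1,P_2).
\]
Logarithms are to base $2$. We write $\log^+x=\max\{0,\log x\}$ and $\g(x)=\frac12\log(1+x)$.

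\section{Power-Unconstrained Secrecy Capacity}\label{sec:main}

Define
\begin{equation}\label{eq:kappa}
\kappa(a)=\begin{cases}
\frac12\log\frac1a & \text{if }\frac12\le a<1,\\[1mm]
\frac14\log\frac1{4a^3(1-a)} & \text{if }0<a<\frac12.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
For every $a\in(0,1)$ and all $P_1,P_2\ge0$,
\begin{equation}\label{eq:upper}
C_s(P_1,P_2)\le\tfrac12\g(P_2)+\kappa(a).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
For Lebesgue-almost every $a\in(0,1)$ and every $\epsilon>0$, there is a number $P_0=P_0(a,\epsilon)$ such that
\[
C_s(P_1,P_2)\ge\tfrac12\g(P_2)+\kappa(a)-\epsilon
\]
whenever $P_2\ge P_0$ and $P_1/P_2\ge P_0$. In particular, for almost every $a\in(0,1)$,
\begin{equation}\label{eq:limit}
\lim_{P_2\to\infty}\left[C_s(\infty,P_2)-\tfrac14\log P_2\right]=\kappa(a).
\end{equation}
\end{theorem}

\begin{remark}
For $a\ge\frac12$, the bound (\ref{eq:upper}) is the unassisted power-unconstrained secrecy capacity plus half the capacity of the link from the interferer to the eavesdropper. By Theorem~\ref{thm:lower}, for almost every such $a$ these two contributions asymptotically add without loss.
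\end{remark}

\begin{remark}
As $P_1\to\infty$, the Gaussian scheme of \cite[Theorem~2]{TLSP} achieves
\begin{equation}\label{eq:gauss}
\tfrac12\log\frac{1+P_2}{a(1+aP_2)}.
\end{equation}
For every $a<\frac12$, this equals the bound (\ref{eq:upper}) at $P_2=(1-2a)/a$. That is also the power of the Gaussian noise that the interferer uses in our scheme, however large $P_2$ is.
\end{remark}

\section{Upper Bound}\label{sec:upper}

Fix a code. Let $T=(X_2+N_2)/\sqrt a$, so that $Y_2/\sqrt a=X_1+T$. The vector $T$ is independent of $(W,X_1)$, and $\E\|T\|^2\le nL$ with $L=(1+P_2)/a$. For an independent standard Gaussian vector $N$, put
\[
\varphi(t)=\tfrac1n h(T+\sqrt t\,N)-\tfrac12\log 2\pi e,\qquad t\ge0.
\]
We use three properties of this function.
\begin{itemize}
\item[(P1)] $\varphi(t)\le\frac12\log(L+t)$, by the maximum entropy bound.
\item[(P2)] $\varphi(t)-\frac12\log(t+\frac1a)$ is nonincreasing, because it equals $\frac1nI(X_2;T+\sqrt t\,N)$.
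\item[(P3)] The entropy power $2^{2\varphi(t)}$ is concave in $t$. This is Costa's theorem \cite{Costa}.
\end{itemize}
The receiver's total noise $T_1=\sqrt aX_2+N_1$ has the same law as $a(T+\sqrt{t_0}\,N)$, where
\[
t_0=(1-a)/a^2 .
\]
Let $\Delta=\frac1n[I(W;Y_1)-I(W;Y_2)]$. By Fano's inequality, it is enough to bound $\Delta$.

\begin{lemma}\label{lem:virtual}
For every $\gamma\ge1-a$,
\begin{equation}\label{eq:family}
\Delta\le\varphi(t_1)+\varphi(t_2)-\varphi(t_0)-\tfrac12\log t_1,
\end{equation}
where $t_1=\gamma/(1-a)^2$ and $t_2=\gamma/a^2$.
\end{lemma}

\begin{IEEEproof}
If a pair $(B,V)$ is independent of $(W,X_1)$, then
\begin{align}
&I(W;X_1+B-V)-I(W;X_1+B)\notag\\
&\quad\le I(W;V|X_1+B)\notag\\
&\quad\le I(W,X_1,B;V)=I(B;V).\label{eq:step}
\end{align}
Let $G\sim\mathcal N(0,\gamma I)$ be independent of everything else, and let a virtual receiver observe $\tilde Y=X_1+aT+G$.

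Apply (\ref{eq:step}) with $B=T$ and $V=(1-a)T-G$. This gives
\begin{align*}
I(W;\tilde Y)-I(W;Y_2)&\le h(V)-h(G)\\
&=n\left[\varphi(t_1)-\tfrac12\log t_1\right].
\end{align*}
Next, $aT+G$ has the law of $T_1+G'$, where $G'$ is an independent Gaussian vector of variance $\gamma-(1-a)\ge0$ per component. Apply (\ref{eq:step}) with $B=T_1+G'$ and $V=G'$. This gives
\begin{align*}
I(W;Y_1)-I(W;\tilde Y)&\le h(T_1+G')-h(T_1)\\
&=n[\varphi(t_2)-\varphi(t_0)].
\end{align*}
Adding the two inequalities proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We use Lemma~\ref{lem:virtual} twice, with $\gamma$ first at the level of the interference and then at the level of the noise.

Take $\gamma=a(1-a)L=(1-a)(1+P_2)$. Then $t_1=aL/(1-a)$, $L+t_1=L/(1-a)$ and $L+t_2=L/a$. By (P1),
\[
\Delta\le\tfrac12\log\frac L{a^2}-\varphi(t_0).
\]
Adding (\ref{eq:family}) for a second value of $\gamma$ yields
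\begin{equation}\label{eq:sum}
2\Delta\le\tfrac12\log\frac{1+P_2}{a^3t_1}+\varphi(t_1)+\varphi(t_2)-2\varphi(t_0).
\end{equation}

i) If $a\ge\frac12$, take $\gamma=1-a$. Then $t_2=t_0$ and $t_1=1/(1-a)\ge t_0$. By (P2),
\[
\varphi(t_1)-\varphi(t_0)\le\tfrac12\log\frac{t_1+1/a}{t_0+1/a}=\tfrac12\log\frac a{1-a}.
\]
Hence (\ref{eq:sum}) gives $2\Delta\le\frac12\log\frac{1+P_2}{a^2}$.

ii) If $a<\frac12$, take $\gamma=(1-a)^2/a\ge1-a$. Then $t_1=1/a$, $t_2=(1-a)^2/a^3$ and $t_0=(1-a)t_1+at_2$. By (P3) and the inequality of arithmetic and geometric means,
\begin{align*}
2^{2\varphi(t_0)}&\ge(1-a)\,2^{2\varphi(t_1)}+a\,2^{2\varphi(t_2)}\\
&\ge\sqrt{4a(1-a)}\;2^{\varphi(t_1)+\varphi(t_2)}.
\end{align*}
Hence (\ref{eq:sum}) gives $2\Delta\le\frac12\log\frac{1+P_2}{4a^3(1-a)}$.
\end{IEEEproof}

\section{Achievable Secrecy Rate}\label{sec:ach}

\subsection{Outline of the Scheme}

Let $w=\max\{0,(1-2a)/a\}$. The interferer sends $\sqrt a\,A$ plus independent white Gaussian noise of power $w$, where $A$ is a lattice signal. With $Y=Y_1$ and $Z=Y_2/\sqrt a$, the channel becomes
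\[
Y=X_1+aA+N_Y,\qquad Z=X_1+A+N_Z.
\]
The noises have variances $\sigma_1^2=1+aw$ and $\sigma_2^2=(1+w)/a$. Substituting the value of $w$ shows that
\begin{equation}\label{eq:sigma}
\sigma_2>\sigma_1,\qquad \kappa(a)=\tfrac14\log\frac{\sigma_2^2}{a\sigma_1^4}.
\end{equation}

The transmitter superposes three signals. The first is a lattice signal aligned with $A$ at the eavesdropper. The second is a Gaussian signal of power $\sigma_2^2-\sigma_1^2$. Both carry information. The third is a weak dummy signal. At the receiver it merges with the interference and costs almost nothing. At the eavesdropper it is slightly out of alignment, and the misalignment conceals the Gaussian signal.

One lattice layer can do this only at special powers, which are fixed by the very good rational approximations of $a$. Two further layers let us reach every large power.

Throughout, $\eta>0$ is small, and the constants in $O(\eta)$ are absolute. Terms $o(n)$ refer to $n\to\infty$ with all other parameters fixed.

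\subsection{Choice of Parameters}

For $i=1,2,3$, layer $i$ uses coprime integers $0<p_i\le q_i$ with $e_i=q_ia-p_i\ne0$. For the first layer, set
\[
M_1=1/|e_1|,\qquad Q_1=M_1/q_1.
\]
For $i=2,3$, we also use positive integers $M_i,b_i,c_i$ such that
\begin{equation}\label{eq:adm1}
c_ib_i=q_iM_i+p_i,\qquad \bigl|M_i|e_i|-1\bigr|\le\eta,
\end{equation}
and we set $Q_i=M_i^2/b_i$. Note that $b_i$ and $q_i$ are coprime, since a common divisor would divide $p_i$. Put $c_4=1$. We call the parameters \emph{admissible} if (\ref{eq:adm1}) holds and
\begin{equation}\label{eq:adm2}
c_{i+1}\le\eta^2Q_i,\qquad M_i\ge\eta^{-2},\qquad i=1,2,3.
\end{equation}
Let $M=M_1M_2M_3$.

\begin{lemma}\label{lem:dioph}
For almost every $a\in(0,1)$, every small $\eta$, and every real $M_0$ that is large enough in terms of $a$ and $\eta$, there are admissible parameters with $M=(1+O(\eta))M_0$.
\end{lemma}

\begin{IEEEproof}
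Let $a$ be irrational, with partial quotients $\alpha_m$, convergents $\bar p_m/\bar q_m$, and errors $\varepsilon_m=|\bar q_ma-\bar p_m|$. We use the following standard facts \cite{Khinchin}. Consecutive pairs $(\bar p_m,\bar q_m)$ form a basis of $\mathbb Z^2$. The signs of $\bar q_ma-\bar p_m$ alternate, the $\varepsilon_m$ decrease, and
\[
\alpha_{m+1}\bar q_m\le\bar q_{m+1}<1/\varepsilon_m,\quad
\varepsilon_{m-1}=\alpha_{m+1}\varepsilon_m+\varepsilon_{m+1}.
\]
We also use \cite[Theorem~35]{Khinchin}: if $0\le\psi(r)=O(r^{1/4})$, then for almost every $a$,
\[
\lim_{m\to\infty}\frac1m\sum_{l=1}^m\psi(\alpha_l)=\sum_{r\ge1}\psi(r)\log\Bigl(1+\frac1{r(r+2)}\Bigr).
\]
Fix a constant $\beta>1$ so large that the right side is below $1/8$ for $\psi(r)=\log^+((r+1)/\beta)$. Almost every $a$ obeys this limit and has unbounded partial quotients. Fix such an $a$.

\emph{Step 1: approximations with a prescribed error.}
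Call $\tau\ge0$ \emph{good} if $y=2^{-\tau}$ lies in $[\varepsilon_m/\eta,\beta\varepsilon_m/\eta]$ for some $m$. For such $y$, let $j$ be one of the two integers in $[y/\varepsilon_m,y/\varepsilon_m+2)$, and put
\[
(p,q)=(\bar p_{m+1},\bar q_{m+1})+j(\bar p_m,\bar q_m).
\]
Then $p$ and $q$ are coprime. Since $\bar q_m$ and $\bar q_{m+1}$ are not both even, we can choose $j$ so that $q$ is odd. The error $e=qa-p$ has $|e|=j\varepsilon_m-\varepsilon_{m+1}$. Therefore
\begin{equation}\label{eq:good}
|e|=(1+O(\eta))2^{-\tau},\qquad q|e|\le j(j+1)\le\Gamma,
\end{equation}
where $\Gamma=(\beta/\eta+3)^2$.

\emph{Step 2: sums of two good numbers.}
The gap between the good intervals of $\tau$ with indices $m-1$ and $m$ has length
\[
\log^+\frac{\varepsilon_{m-1}}{\beta\varepsilon_m}\le\psi(\alpha_{m+1}).
\]
Since $\varepsilon_{m+1}\le\varepsilon_{m-1}/2$, only gaps with $m\le(2+o(1))\tau_0$ meet $[0,\tau_0]$ as $\tau_0\to\infty$. So, for large $\tau_0$, the numbers in $[0,\tau_0]$ that are not good have measure at most $\tau_0/4$. The interval $[\tau_0/5,4\tau_0/5]$ has length greater than $\tau_0/2$. Hence it contains good numbers $\tau_2,\tau_3$ with $\tau_2+\tau_3=\tau_0$.

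\emph{Step 3: the parameters.}
Choose powers of two $c_3\ge4\Gamma/\eta^2$ and $c_2\ge4\Gamma c_3/\eta^2$. Since the partial quotients are unbounded, some convergent $p_1/q_1>0$ has $Q_1=1/(q_1|e_1|)\ge c_2/\eta^2$. Then also $M_1\ge\eta^{-2}$. These choices do not depend on $M_0$.

Apply Step~2 to $\tau_0=\log(M_0/M_1)$. For $i=2,3$, let $(p_i,q_i)$ be given by Step~1 at $\tau_i$. As $q_i$ is odd, there is an integer $M_i$ within $c_i$ of $1/|e_i|$ such that $c_i$ divides $q_iM_i+p_i$. This defines $b_i$.

When $M_0\to\infty$, we have $e_2,e_3\to0$. Thus $0<p_i\le q_i$, (\ref{eq:adm1}) and $M_i\ge\eta^{-2}$ all hold eventually. Moreover,
\[
Q_i\ge\frac{c_iM_i}{2q_i}\ge\frac{c_i}{4\Gamma}\ge\frac{c_{i+1}}{\eta^2},\qquad i=2,3.
\]
Finally, (\ref{eq:adm1}) and (\ref{eq:good}) give $M_2M_3=(1+O(\eta))2^{\tau_0}$.
\end{IEEEproof}

\subsection{Lattice Signals}

Let $\Lambda\subset\mathbb R^n$ be a lattice of covolume $v=(2\pi e)^{n/2}$. For $G_\rho\sim\mathcal N(0,\rho^2I)$, put
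\[
H_\Lambda(\rho)=H(G_\rho\,|\,G_\rho\bmod\Lambda).
\]
This entropy is nonnegative, and it equals $h(G_\rho)-h(G_\rho\bmod\Lambda)\ge h(G_\rho)-\log v$. Hence
\begin{equation}\label{eq:Hlower}
H_\Lambda(\rho)\ge n\log^+\rho .
\end{equation}

\begin{lemma}\label{lem:lattice}
For any finite set of values $\rho>0$, there are lattices of covolume $v$ such that $H_\Lambda(\rho)\le n\log^+\rho+o(n)$ for each of these values.
\end{lemma}

\begin{IEEEproof}
If $\phi$ is the density of $G_\rho$, then
\[
H_\Lambda(\rho)=\E\log\Bigl(1+\sum_{\ell\in\Lambda\setminus\{0\}}\frac{\phi(G_\rho+\ell)}{\phi(G_\rho)}\Bigr).
\]
By Siegel's mean value theorem \cite{Siegel}, for $n\ge2$ and each $x$, the sum $\sum_{\ell\ne0}\phi(x+\ell)$ has mean $1/v$ over a Haar-random lattice of covolume $v$. By Jensen's inequality, the mean of $H_\Lambda(\rho)$ is at most $1+\E\log^+(1/(v\phi(G_\rho)))$. Now
\[
\log\frac1{v\phi(G_\rho)}=n\log\rho+\frac{\log e}2\Bigl(\frac{\|G_\rho\|^2}{\rho^2}-n\Bigr).
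\]
So the excess $H_\Lambda(\rho)-n\log^+\rho$ has mean $O(\sqrt n)$. Each excess is nonnegative by (\ref{eq:Hlower}). Choose a lattice for which their sum is at most its mean.
\end{IEEEproof}

Fix admissible parameters. Define real scales by $f_3=\sigma_2$, $\lambda_1=f_1/e_1$, and
\[
f_i=-\frac{e_if_{i-1}}{M_i+a},\qquad\lambda_i=\frac{c_if_{i-1}}{M_i+a},\qquad i=2,3.
\]
Write $\sd(\cdot)$ for the standard deviation per component. Let $x_i,s_i,d_i$ ($i=1,2,3$) and $F$ be independent centered white Gaussian vectors with
\begin{gather*}
\sd(x_1)=M_1/\eta,\quad \sd(x_2)=M_2,\quad \sd(x_3)=M_3,\\
\sd(s_i)=M_i,\quad \sd(d_i)=\eta M_i,\quad \sd(F)^2=\sigma_2^2-\sigma_1^2 .
\end{gather*}
The inputs are
\begin{equation}\label{eq:inputs}
X_1=\sum_{i=1}^3\lambda_i(x_i+a\,d_i)+F,\qquad A=\sum_{i=1}^3\lambda_is_i .
\end{equation}
We write $x=(x_1,x_2,x_3)$, and similarly for other triples. The information is carried by $U=(x,F)$, and $d$ is the dummy signal.

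Let $D$ be the list of the nine vectors $x_i,s_i,d_i$ reduced modulo $\Lambda$. Given $D$, each of them lies in a known coset of $\Lambda$, and they remain independent.

Suppose that a value of $D$ is fixed, and that the interferer draws its input from the conditional law, independently in each block of $n$ uses. The result is a memoryless wiretap channel. On it, the difference between the two mutual informations with $U$ is achievable \cite{CK}; see \cite[Section~III]{HY} for this reduction. The rate and the two powers are functions of $D$. By Carath\'eodory's theorem, time sharing among four values of $D$ attains their means. Hence the rate
\begin{equation}\label{eq:rate}
R=\tfrac1n\left[I(U;Y|D)-I(U;Z|D)\right]
\end{equation}
is achievable, without common randomness, whenever the unconditional input powers are below $P_1$ and $P_2$.

To evaluate (\ref{eq:rate}) we use the following rule. Let $K$ be a linear combination of the Gaussian vectors above and the noises, and let $B$ be a list of such combinations. Suppose that $K\bmod\Lambda$ is a function of $(D,B)$. The vector $K-\E[K|B]$ is white Gaussian and independent of $B$. Denote its standard deviation by $\sd(K|B)$. Then
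\begin{align}
H(K|D,B)&\le H(K\,|\,K\bmod\Lambda,B)\notag\\
&\le n\log^+\sd(K|B)+o(n).\label{eq:rule}
\end{align}
The rule is used finitely many times, with standard deviations that depend on neither $n$ nor $\Lambda$. So Lemma~\ref{lem:lattice} supplies one lattice for all its uses.

\subsection{Successive Decoding}

Both outputs have the form
\begin{equation}\label{eq:form}
V=\sum_{i=1}^3\lambda_i(u_i+a\,t_i)+N,
\end{equation}
where $u_i$ and $t_i$ now denote integer combinations of the nine vectors, and $N$ is white Gaussian. Define
\begin{align*}
k_1&=q_1u_1+p_1t_1,& z_1&=t_1/q_1,\\
k_i&=b_iz_{i-1}+q_iu_i+p_it_i,& z_i&=(u_i-M_it_i)/b_i,
\end{align*}
for $i=2,3$. Let $\mu_1=\lambda_1/q_1$ and $\mu_i=f_{i-1}/b_i$. Then
\begin{align*}
\lambda_1(u_1+at_1)&=\mu_1k_1+f_1z_1,\\
f_{i-1}z_{i-1}+\lambda_i(u_i+at_i)&=\mu_ik_i+f_iz_i .
\end{align*}
The second identity follows from (\ref{eq:adm1}) and
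\begin{multline*}
(q_iM_i+p_i)(u_i+at_i)-(M_i+a)(q_iu_i+p_it_i)\\
=-e_i(u_i-M_it_i).
\end{multline*}
Therefore, for $i=1,2,3$,
\begin{equation}\label{eq:expand}
V=\sum_{j\le i}\mu_jk_j+f_iz_i+\sum_{j>i}\lambda_j(u_j+at_j)+N .
\end{equation}
By admissibility,
\begin{equation}\label{eq:mu}
|\mu_i|=(1+O(\eta))|f_i|Q_i,\qquad|\mu_1|\ge|\mu_2|\ge|\mu_3|.
\end{equation}

\begin{lemma}\label{lem:integer}
The residue $k_i\bmod\Lambda$ is a function of $(D,k_1,\dots,k_{i-1})$. The residue $z_i\bmod\Lambda$ is a function of $(D,k_1,\dots,k_i)$.
\end{lemma}

\begin{IEEEproof}
The list $D$ determines the residues of all $u_i$ and $t_i$, and hence that of $k_1$. Choose integers with $rq_1+r'p_1=1$. Then $z_1=rt_1-r'u_1+r'k_1/q_1$, which proves the claim for $z_1$.

For $i\ge2$, the claim for $k_i$ follows from the claim for $z_{i-1}$. By (\ref{eq:adm1}), $k_i/b_i=z_{i-1}+c_it_i+q_iz_i$. Choose integers with $rb_i+r'q_i=1$. Then
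\[
z_i=r(u_i-M_it_i)+r'(k_i/b_i-z_{i-1}-c_it_i),
\]
which proves the claim for $z_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:decode}
In (\ref{eq:form}), suppose that $\sd(N)=\sigma_2$, that $\sd(t_i)\le(1+\eta)M_i$ for all $i$, and that $\sd(u_i)\le M_i$ for $i=2,3$. Then
\[
H(u,t|V,D)\le nO(\eta)+o(n).
\]
\end{lemma}

\begin{IEEEproof}
We reveal $k_1,k_2,k_3,z_3,t_3,t_2$ in this order. By Lemma~\ref{lem:integer}, the rule (\ref{eq:rule}) applies at each step. It suffices to show that each of these vectors has a linear estimate, from $V$ and its predecessors, whose error has standard deviation at most $1+O(\eta)$, and that together they determine $(u,t)$.

By (\ref{eq:adm2}), $\sd(z_i)\le(1+2\eta)Q_i$. For $j=2,3$,
\begin{equation}\label{eq:small}
\sd(\lambda_j(u_j+at_j))\le3c_j|f_{j-1}|=O(\eta^2)|\mu_{j-1}|.
\end{equation}
Also $\sd(N)=f_3=O(\eta^2)|\mu_3|$. By (\ref{eq:expand}) and (\ref{eq:mu}), the estimate $(V-\sum_{j<i}\mu_jk_j)/\mu_i$ of $k_i$ therefore has error at most $1+O(\eta)$.

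Given $k_1,k_2,k_3$, we know $z_3+N/f_3$. This estimates $z_3$ with error $1$.

Given $z_3$, we know $t_3-u_3/M_3$. This estimates $t_3$ with error at most $1$. Now $t_3$ and $z_3$ determine $u_3$, and then $k_3$ determines $z_2$.

The same step estimates $t_2$, which in turn determines $u_2$ and $z_1$. Finally, $z_1$ and $k_1$ determine $t_1$ and $u_1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The intended receiver.}
The output $Y$ has the form (\ref{eq:form}) with $u=x$, $t=s+d$ and $N=F+N_Y$. Lemma~\ref{lem:decode} applies to it. Since $t$ is independent of $U$ given $D$,
\begin{align}
I(U;Y|D)&\ge I(U;Y|t,D)-H(t|Y,D)\notag\\
&=H(x|D)+I(F;F+N_Y)-H(x,t|Y,D)\notag\\
&\ge n\log\frac M\eta+n\log\frac{\sigma_2}{\sigma_1}-nO(\eta)-o(n).\label{eq:bob}
\end{align}
The last line uses (\ref{eq:Hlower}).

\emph{The eavesdropper, given $U$.}
After the contribution of $U$ is subtracted, $Z$ has the form (\ref{eq:form}) with $u=s$, $t=d$ and $N=N_Z$. Lemma~\ref{lem:decode} and (\ref{eq:Hlower}) give
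\begin{align}
h(Z|U,D)&=H(s,d|D)+h(N_Z)-H(s,d|Z,U,D)\notag\\
&\ge n\log(\eta^3M^2\sigma_2)+\log v-nO(\eta)-o(n).\label{eq:eve1}
\end{align}

\emph{The eavesdropper's output entropy.}
The output $Z$ itself has the form (\ref{eq:form}) with $u=x+s$, $t=d$ and $N=F+N_Z$. For this choice, (\ref{eq:adm2}) and $q_iM_i\le c_ib_i$ give
\begin{align*}
\sd(z_i)&\le(1+2\eta)\,\eta Q_i\qquad(i=1,2,3),\\
\sd(k_1)&\le(1+2\eta)\,q_1M_1/\eta,\\
\sd(k_i)&\le b_i\,\sd(z_{i-1})+3q_iM_i\\
&\le(1+5\eta)\,\eta b_iQ_{i-1}\qquad(i=2,3),\\
\sd(f_3z_3+N)&\le(1+4\eta)\,\eta\sigma_2Q_3 .
\end{align*}
The bounds on $\sd(k_i)$ all exceed $1$. We also have $q_1Q_1=M_1$ and $b_iQ_i=M_i^2$ for $i=2,3$. Using (\ref{eq:expand}), Lemma~\ref{lem:integer} and (\ref{eq:rule}), we obtain
\begin{align}
h(Z|D)&\le H(k_1,k_2,k_3|D)+h(f_3z_3+N)\notag\\
&\le n\log(\eta^2M^2\sigma_2)+\log v+nO(\eta)+o(n).\label{eq:eve2}
\end{align}

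\emph{Rate and powers.}
By (\ref{eq:eve1}) and (\ref{eq:eve2}),
\[
I(U;Z|D)\le n\log\frac1\eta+nO(\eta)+o(n).
\]
Subtracting this from (\ref{eq:bob}) shows that, for large $n$,
\begin{equation}\label{eq:R}
R\ge\log\frac{M\sigma_2}{\sigma_1}-O(\eta).
\end{equation}
The interferer's first layer has standard deviation
\[
|\lambda_1|M_1=|f_1|M_1^2=(1+O(\eta))\sigma_2M^2 .
\]
As in (\ref{eq:small}), the lower layers of both inputs, and $F$, are smaller than this by a factor $O(\eta^2)$. So the interferer's power is $(1+O(\eta))a\sigma_2^2M^4+w$, and the transmitter's power is $O(\sigma_2^2M^4/\eta^2)$.

For large $P_2$, apply Lemma~\ref{lem:dioph} with
\[
M_0=(1-C\eta)\left(\frac{P_2}{a\sigma_2^2}\right)^{1/4},
\]
where $C$ is a sufficiently large absolute constant. Both power constraints then hold strictly, once $P_2$ and $P_1/P_2$ exceed a threshold that depends only on $a$ and $\eta$. By (\ref{eq:R}) and (\ref{eq:sigma}),
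\[
R\ge\tfrac14\log P_2+\kappa(a)-O(\eta).
\]
Taking $\eta$ small and the threshold large proves the first claim. Together with Theorem~\ref{thm:upper}, it gives (\ref{eq:limit}). \hfill$\blacksquare$

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} compares bounds on $C_s(\infty,P_2)$ at $a=\frac12$. As $P_1\to\infty$, the Sato-type bound of \cite[Lemma~3]{TLSP2} tends to $\frac12\log\xi$, where $\xi$ is the larger root of
\[
a\xi^2-\left[1+a+(1-a)^2P_2\right]\xi+1=0.
\]
The Z-channel bound of \cite[Lemma~4]{TLSP2} is larger at these points. The Gaussian rate stops at one bit, which is twice the unassisted value. The new upper bound grows half as fast as the Sato-type bound. Its entries are upper bounds only, since Theorem~\ref{thm:lower} is asymptotic and its proof requires an irrational gain.

\begin{table}[h]
\centering
\caption{Bounds on $C_s(\infty,P_2)$ in bits, for $a=1/2$}\label{tab}
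\begin{tabular}{c|ccc}
$P_2$ & Gaussian rate (\ref{eq:gauss}) & Theorem~\ref{thm:upper} & Sato-type bound\\\hline
$10^2$ & 0.99 & 2.16 & 2.86\\
$10^4$ & 1.00 & 3.82 & 6.14\\
$10^6$ & 1.00 & 5.48 & 9.47
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

For the symmetric Gaussian wiretap channel with a weak helping interferer, no transmitter power gives a secrecy rate above $\frac12\g(P_2)+\kappa(a)$. For almost every $a\in(0,1)$, this expression is the power-unconstrained secrecy capacity up to a term that vanishes as $P_2\to\infty$. We have not determined the speed of this convergence. Nor have we determined the constant when $P_1/P_2$ stays bounded, or when the two cross gains differ.

\end{document}
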